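# Exact reconciliation of Bayesian and perimeter regularization for binary inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary images are commonly recovered by minimizing a data misfit plus a multiple of the perimeter. Existing Bayesian formulations reproduce only part of this method: level set priors have samples of finite perimeter, while noise-dependent phase-field priors give the perimeter as a limit of maximum a posteriori (MAP) objectives. In this paper we construct, in dimensions $2\le d\le7$, a single prior whose samples are binary images of finite perimeter and whose MAP estimators are exactly the perimeter-regularized solutions, for every Lipschitz misfit. Such a prior can be obtained by reweighting the Gaussian level set prior of order $\alpha>1+d/2$ if $\alpha<d/2+16/(d+7)$, and cannot if $\alpha>d/2+16/(d+7)$. In dimensions $d\ge10$ no prior has both properties.

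## 1. Introduction

### 1.1. Problem Statement

Let $D=(0,1)^d$, $d\ge2$, and let $X$ be the set of measurable functions $u:D\to\{\pm1\}$ with the $L^1(D)$ distance. Write $BV_{\rm binary}=X\cap BV(D)$. Suppose that $u\in X$ is observed through $y=Ku+\eta$, where $K:L^1(D)\to\mathbb R^J$ is bounded and linear and $\eta\sim\mathcal N(0,\Sigma)$. The misfit
$$\Phi(u)=\tfrac12\big|\Sigma^{-1/2}(y-Ku)\big|^2$$
is Lipschitz on $X$. We allow any Lipschitz $\Phi:X\to\mathbb R$, so nonlinear Lipschitz forward maps are included. For a fixed $\sigma>0$, perimeter regularization is the problem
$$\min_{u\in X}\big(\Phi(u)+\mathcal R(u)\big),\qquad \mathcal R(u)=\sigma\int_D|\nabla u|. \tag{1.1}$$
The Bayesian approach starts instead from a prior probability measure $\pi$ on $X$ and forms the posterior
$$\pi^\Phi(du)=Z^{-1}e^{-\Phi(u)}\pi(du). \tag{1.2}$$

We ask whether there is a prior on $BV_{\rm binary}$, independent of the forward map, the noise level and the data, for which the MAP estimators of (1.2) are the solutions of (1.1).

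### 1.2. Background

For Gaussian priors, MAP estimation is Tikhonov regularization [5]. Lassas and Siltanen [15] showed that the analogous statement for total variation runs into difficulty, because discrete total variation priors do not retain their edge-preserving properties under mesh refinement. Several substitutes followed, including Besov priors [14, 1], TV–Gaussian priors [17], hierarchical approximations of the Mumford–Shah functional [10], and priors with finitely many interface parameters [7]. In each case the regularizer is changed or is obtained only in a limit.

The closest work is that of Dunbar, Dunlop, Elliott, Hoang and Stuart [6], who establish two links between (1.1) and (1.2). First, the Gaussian level set prior of [11] has samples of finite perimeter when its order $\alpha$ exceeds $1+d/2$. However, it does not lead to (1.1). Second, the MAP objective of a phase-field prior $\Gamma$-converges to (1.1) as the noise vanishes. However, that prior depends on the noise level, and its samples are not binary.

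MAP estimators are usually identified through the Onsager–Machlup functional of the prior, which describes the limiting ratios of small ball probabilities [5, 1, 2]. We show that this route is unavailable for the perimeter. We prescribe the ratios only at those images which can solve (1.1), and bound them from above at all others.

### 1.3. Our Contribution

1. For $2\le d\le7$ we construct a prior on $BV_{\rm binary}$ whose MAP estimators are precisely the solutions of (1.1), for all Lipschitz $\Phi$ at once.

2. We find the threshold $\alpha_*=d/2+16/(d+7)$ for reweighting the level set prior in this way. It equals $25/9$ for $d=2$ and $31/10$ for $d=3$.

3. We find the optimal small ball exponent of such priors, $\gamma_*=(d-1)(d+7)/16$. The corresponding bound holds for all priors and all $d\ge2$. For $d\ge10$ it forces almost every sample to have infinite perimeter.

4. We show that the perimeter is not the Onsager–Machlup functional of any probability measure on $X$.

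The proofs use several classical tools: the regularity theory of perimeter almost-minimizers [16], the Hubbard–Stratonovich device of averaging exponentials of Gaussian linear functionals, the van Trees inequality [9], and comparison of small ball probabilities with metric entropy, in the spirit of [13].

### 1.4. Some Notation

Put $m=d-1$ and write $x=(z,x_d)$. The $L^1(D)$ norm is $\|\cdot\|$, the $L^2(D)$ pairing is $\langle\cdot,\cdot\rangle$, and $S$ is the sign function. For $1<s<2$, $C^s$ means $C^{1,s-1}$. Positive constants $c,C$ may change from line to line.

Let $\mathcal G=\{g\in L^1(D):|g|\le1\}$ be the set of grey images, and put $\rho(g,g')=1-\langle g,g'\rangle$. On $\mathcal G$,
$$\rho(g,g')\ge\|g-g'\|,\qquad \rho(g,g')\ge\int_D(1-|g|), \tag{1.3}$$
and the first inequality is an equality if either image is binary. Let $\Pi_b$ denote averaging over the dyadic cubes of side $b$, which we call pixels. For $u\in X$,
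$$\|u-\Pi_bu\|=1-\|\Pi_bu\|_{L^2}^2\le2\int_D(1-|\Pi_bu|). \tag{1.4}$$

Write $B_r(g)=\{u\in X:\|u-g\|<r\}$. Given a prior $\pi$, put
$$M_r=\sup_{u\in X}\pi(B_r(u)),\qquad F_\lambda(g)=\int_X e^{-\lambda\|g-u\|}\pi(du)=\lambda\int_0^\infty e^{-\lambda r}\pi(B_r(g))\,dr .$$
Every $g\in\mathcal G$ is a weak-$*$ limit of binary images, so Fatou's lemma gives
$$\pi(B_r(g))\le M_r\qquad(g\in\mathcal G). \tag{1.5}$$
By truncation, allowing arbitrary centres in $L^1(D)$ would not change $M_r$.

For $\Lambda>0$ define the Lipschitz envelope of $\mathcal R$ and its contact set by
$$\mathcal R_\Lambda(g)=\inf_{u\in X}\big(\mathcal R(u)+\Lambda\|g-u\|\big),\qquad \mathcal M_\Lambda=\{u\in X:\mathcal R_\Lambda(u)=\mathcal R(u)\}.$$
The function $\mathcal R_\Lambda$ is $\Lambda$-Lipschitz and increases to $\mathcal R$ on $X$ as $\Lambda\to\infty$. The sets $\mathcal M_\Lambda$ increase with $\Lambda$. They are closed in $X$ and bounded in $BV$, hence compact.

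### 1.5. Outline Of The Paper

Section 2 describes the level set prior and states the main theorem. Section 3 deduces it from two results on small ball probabilities. The prior is constructed in Section 4, and Section 5 concludes. Appendix A contains the three longer proofs.

## 2. A Reweighted Bayesian Level Set Approach

### 2.1. Prior

Let $\mu_\alpha$ be a centred stationary Gaussian measure on periodic functions on $D$, with Fourier variances comparable to $(1+|k|^2)^{-\alpha}$, $k\in\mathbb Z^d$. The measures $\mathcal N(0,C^{\alpha/2})$ of [6] are of this form. We assume throughout that
$$\nu:=\alpha-d/2>1.$$
The Cameron–Martin space is the periodic Sobolev space $H^\alpha$, samples are Hölder of every order below $\nu$, and $\mu_\alpha$ has full support among periodic $C^1$ functions [3].

The law of $S(v)$, $v\sim\mu_\alpha$, has atoms at the two constant images, and these dominate every small ball comparison. We therefore let $\pi_\alpha$ be the law of $S(v)$ conditioned to be nonconstant.

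An *oriented box* is a closed box $R\subset D$ which, after permuting and reflecting coordinates, has the form $Q\times I$, with $Q$ a cube in $\mathbb R^m$. Let $\mathcal A(R,M)$ be the event that $\|v\|_{C^1}\le M$, that $\partial_dv<0$ on $R$, and that $v$ is positive on the bottom face of $R$ and negative on the top face. For each $R$ this event has positive probability when $M$ is large.

**Lemma 2.1.** *Almost surely $S(v)\in BV_{\rm binary}$. Up to a null set, the event that $S(v)$ is nonconstant is a countable union of events $\mathcal A(R,M)$.*

*Proof.* The first statement is from [6]; the following argument gives both. The spatial mean of $v$ has a density and is independent of the remainder $v_0$. By the coarea formula, almost every level set of $v_0$ has finite $\mathcal H^m$ measure, and its critical points have zero $\mathcal H^m$ measure. The same is therefore almost surely true of $\{v=0\}$. If $v$ takes both signs, then $\mathcal H^m(\{v=0\}\cap D)>0$, so $v$ has a regular zero in $D$. A suitable box with rational vertices surrounds it. $\square$

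**Lemma 2.2.** *Given $R$ and $M$, there is $c>0$ such that, for all small $r$,*
$$\sup_{u\in X}\mu_\alpha\big(v\in\mathcal A(R,M):\|S(v)-u\|_{L^1(R)}<r\big)\le2\exp(-cr^{-m/\nu}).$$

*Proof.* If the event is nonempty, fix one of its elements. Its zero set in $R$ is the graph of a function $f_0$. The graph $f$ of any other element $v$ satisfies $\|f-f_0\|_{L^1(Q)}<r$, and so $\int_Q|v(z,f_0(z))|\,dz\le Mr$.

Divide $Q$ into $n$ cubes of side $b$, and let $z_1,\dots,z_n$ be the translates of a uniformly random point of one cube. Put $p_j=(z_j,f_0(z_j))$. For each $v$ in the event, Markov's inequality gives $\sum_j|v(p_j)|\le Crn$ with probability at least $1/2$.

Let $\psi$ be smooth and supported in the ball of radius $1/2$, with $\psi(0)=1$. For $\xi\in\mathbb R^n$, the function $H=\sum_j\xi_j\psi((\cdot-p_j)/b)$ satisfies $\|H\|_{H^\alpha}^2\le Cb^{-2\nu}|\xi|^2$. This follows by scaling for integer orders and by interpolation in general. Hence
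$$\operatorname{Var}\Big(\sum_j\xi_jv(p_j)\Big)\ge c\,\frac{\big(\sum_j\xi_jH(p_j)\big)^2}{\|H\|_{H^\alpha}^2}\ge cb^{2\nu}|\xi|^2 .$$
So the density of $(v(p_j))_j$ is at most $(Cb^{-\nu})^n$. The $\ell^1$ ball of radius $Crn$ has volume at most $(Cr)^n$. By Fubini's theorem the event has probability at most $2(Crb^{-\nu})^n$. Choose $b\asymp r^{1/\nu}$ with $Crb^{-\nu}\le e^{-1}$. $\square$

### 2.2. Posterior

We use the strong notion of MAP estimator from [5], as does [6]; see [12] for its relation to weaker notions. Balls are taken in the space of images $u$. The nonexistence of MAP estimators noted in [6] concerns the level set function $v$.

**Definition 2.3.** A point $u\in X$ is a *MAP estimator* of $\pi^\Phi$ if
$$\lim_{r\to0}\frac{\pi^\Phi(B_r(u))}{\sup_{u'\in X}\pi^\Phi(B_r(u'))}=1.$$
A prior $\pi$ is *exact* if, for every Lipschitz $\Phi$, the MAP estimators of $\pi^\Phi$ are precisely the solutions of (1.1). It is *weakly exact* if, whenever $\Phi(u)=\frac12(y-Ku)^2$ comes from one scalar observation and (1.1) has a unique solution, that solution is a MAP estimator.

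Put
$$\gamma_*=\Big(1+\frac m4\Big)^2-1=\frac{(d-1)(d+7)}{16},\qquad \alpha_*=\frac d2+\frac{m}{\gamma_*}=\frac d2+\frac{16}{d+7}.$$

**Theorem 2.4.** *Let $\sigma>0$ and $\alpha>1+d/2$.*

*(i) If $2\le d\le7$ and $\alpha<\alpha_*$, then for every $\varepsilon\in(0,1)$ there is an exact prior $\pi\ll\pi_\alpha$ with $\sup_A|\pi(A)-\pi_\alpha(A)|\le\varepsilon$. Samples from $\pi$, and from each posterior $\pi^\Phi$, lie in $BV_{\rm binary}$ almost surely.*

*(ii) If $d\ge2$ and $\alpha>\alpha_*$, then every weakly exact prior is singular with respect to $\pi_\alpha$.*

The range of $\alpha$ in (i) is nonempty, so the question of Section 1.1 has a positive answer for $2\le d\le7$. The choice $d=2$, $\alpha=3$ used in the experiments of [6] falls under (ii).

## 3. MAP Estimators And Small Ball Probabilities

### 3.1. Attainable Asymptotics

**Theorem 3.1.** *Let $2\le d\le7$, $\gamma_*<\gamma<m/\nu$ and $\phi(r)=\exp(-r^{-\gamma})$. There is a finite measure $\hat\pi\ll\pi_\alpha$ such that, for every $\Lambda>0$, as $r\to0$,*
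$$\hat\pi(B_r(u))\le\phi(r)\big(e^{-\mathcal R_\Lambda(u)}+o(1)\big)\quad\text{uniformly in }u\in X, \tag{3.1}$$
$$\hat\pi(B_r(u))=\phi(r)\big(e^{-\mathcal R(u)}+o(1)\big)\quad\text{uniformly in }u\in\mathcal M_\Lambda. \tag{3.2}$$

*Proof.* See Section 4 and Appendix A. $\square$

*Proof of Theorem 2.4(i).* Since $\alpha<\alpha_*$, we can choose $\gamma\in(\gamma_*,m/\nu)$. Let $\pi'$ be the law of $S(v)$ conditioned on a finite union of events $\mathcal A(R,M)$. By Lemma 2.1 we can take $\pi'$ within $\varepsilon/2$ of $\pi_\alpha$. By Lemma 2.2, $\sup_u\pi'(B_r(u))=o(\phi(r))$. Hence
$$\pi=(1-\tfrac\varepsilon2)\pi'+\tfrac\varepsilon2\,\hat\pi/\hat\pi(X)$$
is within $\varepsilon$ of $\pi_\alpha$ and satisfies (3.1) and (3.2) with $\phi$ replaced by a constant multiple $c_\pi\phi$. Its samples, and those of $\pi^\Phi$, have finite perimeter by Lemma 2.1.

Let $\Phi$ be $\Lambda_0$-Lipschitz. The minimum $I$ in (1.1) is attained, by compactness and lower semicontinuity. Every minimizer $u$ satisfies $\mathcal R(u)\le\mathcal R(u')+\Lambda_0\|u-u'\|$ for all $u'$, so it lies in $\mathcal M_{\Lambda_0}$. Also $\Phi+\mathcal R_{\Lambda_0}\ge I$ on $X$. Uniformly in $u$,
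$$\pi^\Phi(B_r(u))=Z^{-1}e^{-\Phi(u)+O(r)}\pi(B_r(u)).$$
By (3.1) and (3.2), the supremum over $u$ is asymptotic to $Z^{-1}c_\pi e^{-I}\phi(r)$, and every minimizer is a MAP estimator.

If $u$ is not a minimizer, then $\Phi(u)+\mathcal R_\Lambda(u)>I$ for large $\Lambda$. By (3.1), the ratio in Definition 2.3 then has upper limit less than $1$. $\square$

### 3.2. Necessary Decay

**Theorem 3.2.** *Let $d\ge2$, let $\pi$ be weakly exact and let $0<\gamma<\gamma_*$. Then $M_r\le\exp(-r^{-\gamma})$ for all small $r$.*

*Proof.* See Appendix A. $\square$

For $d\le7$ this exponent is optimal, since the preceding proof gives exact priors with $M_r\asymp\exp(-r^{-\gamma})$ for every $\gamma\in(\gamma_*,m)$.

*Proof of Theorem 2.4(ii).* Choose $s\in(1,2)$ and $\gamma\in(0,\gamma_*)$ with $m/\gamma<s<\nu$. Put $b=2^{-k}$. Let $\mathcal V_k$ be the set of $v$ such that

- $\|v\|_{C^s}\le k$;
- at most $k^3b^{-m}$ closed pixels meet $\{v=0\}$;
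- $|\{|v|\le k^2b^s\}|\le k^4b^s$.

Under the first condition, $|v|\le Ckb$ at the centre of each pixel meeting $\{v=0\}$. Since $v(x)$ has a bounded density, Markov's inequality and the Borel–Cantelli lemma show that almost surely $v\in\mathcal V_k$ for all large $k$.

Let $v\in\mathcal V_k$. On each pixel meeting its zero set, replace $v$ by an affine function whose coefficients lie in $b^2\mathbb Z$ and are bounded by $Ck$, with error at most $Ckb^s$. For large $k$ this changes $S(v)$ by at most $2k^4b^s$ in norm. The remaining pixels form at most $2dk^3b^{-m}+1$ connected groups, on each of which $S(v)$ is constant.

Counting pixels, coefficients and signs, we find that $S(\mathcal V_k)$ lies in a union $E_k$ of at most $\exp(Ck^4b^{-m})$ balls of radius $3k^4b^s$. Since $s\gamma>m$, Theorem 3.2 and (1.5) give $\pi(E_k)\to0$. Thus $\liminf_kE_k$ has $\pi$-measure zero and $\pi_\alpha$-measure one. $\square$

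**Corollary 3.3.** *If $d\ge10$, every weakly exact prior satisfies $\pi(BV_{\rm binary})=0$.*

*Proof.* Fix $M$, and let $u\in X$ satisfy $\int_D|\nabla u|\le M$. Replace $u$ on each pixel of side $b$ by its majority value. By the Poincaré inequality the error is at most $Cb$. By the relative isoperimetric inequality, at most $Cb^{-m}$ faces separate pixels of different values, and these faces determine the new image up to sign. So such $u$ are covered by $\exp(Cb^{-m}\log(1/b))$ balls of radius $Cb$. For $d\ge10$ we have $\gamma_*>m$. Apply Theorem 3.2 and let $b\to0$. $\square$

### 3.3. The Onsager–Machlup Functional

The relation (3.2) cannot be extended to all images of finite perimeter, even pointwise.

**Proposition 3.4.** *Let $d\ge2$. There is no prior $\pi$ on $X$ such that $\pi(B_r(u))/\pi(B_r(u'))$ has a positive finite limit as $r\to0$ for all $u,u'\in BV_{\rm binary}$.*

*Proof.* Suppose there is. Then every $u\in BV_{\rm binary}$ lies in the support of $\pi$, and $F_\lambda(u)/F_\lambda(1)$ is bounded above and away from zero, uniformly in $\lambda>0$. The set $BV_{\rm binary}$ is complete in the $BV$ norm, and each $F_\lambda$ is continuous. Baire's theorem gives $u_0$ and $c>0$ such that $F_\lambda(u)\ge cF_\lambda(u_0)$ for all $\lambda$ and all $u$ in a $BV$ neighbourhood of $u_0$.

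Let $u_P$ be $u_0$ with its sign reversed on a pixel $P$ of side $b$. The measure $|\nabla u_0|$ has no atoms, so for small $b$ every $u_P$ lies in this neighbourhood. Choose $T>0$ with $e^{-T}\le c/2$, and put $\lambda=T/(2b^d)$. Let $U$ have law proportional to $e^{-\lambda\|u-u_0\|}\pi(du)$, and let $\vartheta_P$ be the fraction of $P$ on which $U\ne u_0$. By convexity,
$$c\le\frac{F_\lambda(u_P)}{F_\lambda(u_0)}=\mathbb E\,e^{-T(1-2\vartheta_P)}\le e^{-T}+e^T\,\mathbb E\vartheta_P .$$
Summing over pixels gives $\mathbb E\|U-u_0\|\ge ce^{-T}$. But $\mathbb E\|U-u_0\|\to0$ as $\lambda\to\infty$, because $u_0$ is in the support. $\square$

## 4. Construction Of The Prior

The distance from a binary image $u$ to a fixed grey image is an affine function of $u$. We choose grey images at random so that this distance has almost the same lower tail for all $u\in\mathcal M_\Lambda$. We then weight them by the perimeter of a nearby image and convert them to binary images.

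### 4.1. A Random Linear Functional

The next result contains the geometric part of the argument. The function $w$ is a sketch of an image, left undecided where $w=0$.

**Proposition 4.1.** *Let $2\le d\le7$, $\gamma_1>\gamma_*$, $\Lambda>0$ and $\varepsilon>0$. For all small $h>0$ there are a number $0<\beta\le h^{-\gamma_1}$ and random functions $a\in L^\infty(D)$ and $w:D\to\{-1,0,1\}$, with $|\{w=0\}|\le h$, such that:*

*(i) $\mathbb E\,e^{q\langle a,g\rangle}\le e^{q^2\beta/2}$ for all $q\in\mathbb R$ and $g\in\mathcal G$;*

*(ii) for all $u\in\mathcal M_\Lambda$,*
$$\mathbb E\Big[e^{\langle a,u\rangle-\beta/2}\,;\ \|a\|_\infty\le h^{-1-\gamma_1},\ u=w\text{ on }\{w\ne0\}\Big]\ge1-\varepsilon.$$

*Proof.* See Appendix A. $\square$

### 4.2. From Grey Images To Level Sets

From now on $\gamma$ and $\phi$ are as in Theorem 3.1.

**Lemma 4.2.** *Let $\eta\in(0,1)$ and let $\mathcal K\subset X$ be compact. There are a pixel size $b$ and a Markov kernel $N$ from $\mathcal G$ to $X$, with $N(g,\cdot)\ll\pi_\alpha$, such that for all $g\in\mathcal G$ and $r>0$:*

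*(a) $N(g,B_r(u))\le\mathbf 1\{\rho(\Pi_bu,g)<r+\eta\}+\phi(r)^2$ for $u\in X$;*

*(b) $N(g,B_r(u))\ge(1-\eta)\mathbf 1\{\rho(u,g)<r-\eta\}$ for $u\in\mathcal K$.*

*Proof.* Fix a dyadic cube $P_0$ with $|P_0|\le\eta/16$ and an oriented box $R$ in its interior. Draw $v$ from $\mu_\alpha$ conditioned on an event $\mathcal A(R,M)$ of positive probability. By Lemma 2.2 there is $r_0>0$ such that
$$\mathbb P\big(\|S(v)-u\|_{L^1(R)}<r\big)\le\phi(r)^2\qquad(u\in X,\ r\le r_0). \tag{4.1}$$
Take $b$ smaller than the side of $P_0$, and so small that
$$\sup_{u\in\mathcal K}\|u-\Pi_bu\|\le\eta/4,\qquad 2\exp\big(-\eta^2/(32b^d)\big)\le\min\{\eta,\phi(r_0)^2\}.$$

For each pixel $P$ draw an independent sign $\xi_P$ whose mean is the average of $g$ over $P$. Let $U_0=\sum_P\xi_P\mathbf 1_P$. By Hoeffding's inequality [4], for each $u\in X$,
$$\mathbb P\big(\big|\,\|u-U_0\|-\rho(\Pi_bu,g)\big|>\eta/4\big)\le\min\{\eta,\phi(r_0)^2\}. \tag{4.2}$$
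Choose smooth functions $\psi_P$, supported in the interior of $P$, which exceed $M$ on all but a fraction $\eta/16$ of $P$. Let $N(g,\cdot)$ be the law of
$$U=S\Big(v+\sum_{P\not\subset P_0}\xi_P\psi_P\Big).$$
Then $\|U-U_0\|\le\eta/4$, and $U=S(v)$ on $R$. In particular $U$ is nonconstant, and the Cameron–Martin theorem gives $N(g,\cdot)\ll\pi_\alpha$. Statement (a) follows from (4.1) if $r\le r_0$ and from (4.2) if $r>r_0$. Statement (b) follows from (4.2) and the choice of $b$. $\square$

### 4.3. Mixing Over Scales

Fix $\max\{\gamma_*,\gamma/2\}<\gamma_1<\gamma_2<\gamma$, and put
$$\lambda(t)=\frac{\phi'(t)}{\phi(t)}=\gamma t^{-1-\gamma},\qquad \delta=\frac1{2+2\gamma},$$
$$\chi_k(t)=(1-|k+\log_2t|)_+,\qquad h_k=2^{-k-2},\qquad \eta_k=h_k^{2+\gamma}.$$
The $\chi_k$ form a partition of unity on $(0,\infty)$, and $2h_k\le t\le8h_k$ on the support of $\chi_k$.

Choose $n_k\to\infty$, with $n_k\le k$, so slowly that Proposition 4.1 applies with $(\Lambda,\varepsilon,h)=(n_k,1/n_k,h_k)$ for all large $k$. Denote the resulting objects by $\beta_k,a,w$ and the expectation by $\mathbb E_k$. Let $N_k$ be the kernel of Lemma 4.2 for $\eta_k$ and $\mathcal M_{n_k}$, and let $\Pi^{(k)}$ be its pixel average. Put
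$$L(g)=\langle a,g\rangle-\beta_k,\qquad G=\{w=0\},$$
$$\Omega_k=\big\{\|a\|_\infty\le h_k^{-1-\gamma_1},\ |L(w)|\le2h_k^{-\gamma_1}\big\}.$$
On $\Omega_k$, for $t$ in the support of $\chi_k$, define
$$\kappa_t=\frac{t-|G|-L(w)/\lambda(t)}{1-|G|},\qquad g_t=(1-\kappa_t)w+\frac{a}{\lambda(t)}\mathbf 1_G .$$

Here $|G|\le t/2$, $\|a\|_\infty/\lambda(t)=o(1)$ and $L(w)/\lambda(t)=o(t)$, uniformly as $k\to\infty$. So for all $k\ge k_1$, with $k_1$ large, we have $0\le\kappa_t\le\frac12$, $\|a\|_\infty\le\lambda(t)/2$, $g_t\in\mathcal G$, and
$$\|g_t-w\|\le2t,\qquad\int_D(1-|g_t|)\ge\frac t{1+\delta}+\eta_k. \tag{4.3}$$
For $g\in\mathcal G$ we have $1-gw=|g-w|$ off $G$. Substituting the definition of $\kappa_t$ gives
$$\rho(g,g_t)=t-\frac{L(g)}{\lambda(t)}+\int_{D\setminus G}\Big((1-\kappa_t)|g-w|+\frac{a(g-w)}{\lambda(t)}\Big)\ \ge\ t-\frac{L(g)}{\lambda(t)}, \tag{4.4}$$
with equality if $g=w$ off $G$.

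The measure in Theorem 3.1 is
$$\hat\pi=\sum_{k\ge k_1}\int_0^\infty\phi'(t)\chi_k(t)\,e^{\beta_k/2}\,\mathbb E_k\Big[e^{-\mathcal R_{n_k}(w)}N_k(g_t,\cdot)\,;\,\Omega_k\Big]dt. \tag{4.5}$$
It is finite because $\beta_k\le Ct^{-\gamma_1}$ on the support of $\chi_k$. By Lemma 4.2, $\hat\pi\ll\pi_\alpha$.

## 5. Conclusions

In dimensions two to seven, perimeter regularization is MAP estimation for one fixed prior on binary images of finite perimeter. The two links found in [6] thus hold for the same measure, with no small noise limit. The prior must have very small ball probabilities. This excludes level set priors of order above $\alpha_*$, and it excludes samples of finite perimeter when $d\ge10$.

The construction uses compactness and is not proposed as a sampling algorithm. Theorem 2.4(i) also shows that the MAP estimators can be determined by a component of the prior of arbitrarily small mass, in line with the instability of modes illustrated in [2]. Exactness therefore says little about the bulk of the posterior. The endpoint $\alpha=\alpha_*$ remains open, as does the existence of exact priors on $BV_{\rm binary}$ for $d=8,9$.

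## References

[1] S. Agapiou, M. Burger, M. Dashti and T. Helin, *Sparsity-promoting and edge-preserving maximum a posteriori estimators in non-parametric Bayesian inverse problems*, Inverse Problems, 34 (2018).

[2] B. Ayanbayev, I. Klebanov, H. C. Lie and T. J. Sullivan, *Γ-convergence of Onsager–Machlup functionals, Part I*, Inverse Problems, 38 (2022).

[3] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] M. Dashti, K. J. H. Law, A. M. Stuart and J. Voss, *MAP estimators and their consistency in Bayesian nonparametric inverse problems*, Inverse Problems, 29 (2013).

[6] O. R. A. Dunbar, M. M. Dunlop, C. M. Elliott, V. H. Hoang and A. M. Stuart, *Reconciling Bayesian and perimeter regularization for binary inversion*, SIAM J. Sci. Comput., 42 (2020); arXiv:1706.01960.

[7] M. M. Dunlop and A. M. Stuart, *MAP estimators for piecewise continuous inversion*, Inverse Problems, 32 (2016).

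[8] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[9] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995), pp. 59–79.

[10] T. Helin and M. Lassas, *Hierarchical models in statistical inverse problems and the Mumford–Shah functional*, Inverse Problems, 27 (2011).

[11] M. A. Iglesias, Y. Lu and A. M. Stuart, *A Bayesian level set method for geometric inverse problems*, Interfaces Free Bound., 18 (2016), pp. 181–217.

[12] I. Klebanov, H. Lambley and T. J. Sullivan, *Classification of small-ball modes and maximum a posteriori estimators*, arXiv:2306.16278.

[13] J. Kuelbs and W. V. Li, *Metric entropy and the small ball problem for Gaussian measures*, J. Funct. Anal., 116 (1993), pp. 133–157.

[14] M. Lassas, E. Saksman and S. Siltanen, *Discretization-invariant Bayesian inversion and Besov space priors*, Inverse Probl. Imaging, 3 (2009), pp. 87–122.

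[15] M. Lassas and S. Siltanen, *Can one use total variation prior for edge-preserving Bayesian inversion?*, Inverse Problems, 20 (2004), pp. 1537–1563.

[16] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*, Cambridge University Press, 2012.

[17] Z. Yao, Z. Hu and J. Li, *A TV-Gaussian prior for infinite-dimensional Bayesian inverse problems and its numerical implementations*, Inverse Problems, 32 (2016).

## Appendix A. Proofs Of Main Results

### Proof of Proposition 4.1

Choose $s\in(1,2)$ with $(1+\frac m{2s})^2<1+\gamma_1$. Then also $m/s<\gamma_1$.

**Step 1: local graphs.** Extend functions on $D$ to $\mathbb R^d$ by repeated even reflection. Let $u\in\mathcal M_\Lambda$ and $E=\{u=1\}$. For every ball $B$ and every $F$ with $E\triangle F\Subset B$,
$$\operatorname{Per}(E;B)\le\operatorname{Per}(F;B)+(\Lambda/\sigma)|E\triangle F| .$$
To see this, apply the definition of $\mathcal M_\Lambda$ in each unit cube and sum. By symmetry, $E$ has no perimeter on the faces of these cubes.

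We use three facts about such almost-minimizers when $d\le7$ [16, Theorems 21.14, 26.3, 26.5, 28.1 and Proposition 22.6].

- The boundary $\partial E$ is a $C^1$ hypersurface.
- If almost-minimizers $E_n$ with the same constant converge to $E$ in $L^1_{\rm loc}$, then their boundaries converge locally in the Hausdorff sense.
- Each point of $\partial E$ has a cylindrical neighbourhood, independent of the sequence, in which $E$ and all $E_n$ with $n$ large are subgraphs of functions with a uniform $C^{1,1/4}$ bound.

Vertical variations show that each graph function $f$ satisfies $\big|\operatorname{div}\big(\nabla f/\sqrt{1+|\nabla f|^2}\big)\big|\le\Lambda/\sigma$ weakly. Difference quotients and the interior $W^{2,p}$ estimates [8, Chapters 8 and 9], for large $p$, then give uniform $C^s$ bounds on smaller cylinders.

Cover $\partial E\cap\bar D$ by finitely many boxes inside these cylinders. Outside the boxes, $E_n$ and $E$ agree in $D$ for large $n$, by Hausdorff and $L^1$ convergence.

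By compactness, $\mathcal M_\Lambda$ therefore has a finite cover by relatively open sets $\mathcal U$ of the following kind. With $\mathcal U$ come finitely many boxes $R_j=Q_j\times(-l_j,l_j)$ of diameter less than $1$, each in its own orthonormal coordinates and with $Q_j$ a cube. All $u\in\mathcal U$ agree on $D\setminus\bigcup_jR_j$, and
$$u(z,x_d)=S(f^u(z)-x_d)\ \text{ on }R_j,\qquad|f^u|\le l_j/2,\qquad\|f^u\|_{C^s(Q_j)}\le C. \tag{A.1}$$
We regard $f^u$ as one function on the disjoint union $Q$ of the $Q_j$, equipped with normalized Lebesgue measure. Put $\mathcal F=\{f^u:u\in\mathcal U\}$. If there are no boxes, $\mathcal U$ consists of one constant image. The constants below may depend on this finite cover.

**Step 2: the form of $a$.** The construction has stages $k=0$ and $k=k_0,\dots,k_h-1$. Stage $k$ uses a deterministic number $\beta_k>0$, a finite-dimensional real Hilbert space $H_k$, and a bounded linear map $T_k:L^1(D)\to H_k$ with $|T_kg|\le1$ for $g\in\mathcal G$. The pair $(H_k,T_k)$ is determined by the earlier stages. Given these, draw a standard Gaussian vector $W_k\in H_k$. Define
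$$\langle a_k,g\rangle=\sqrt{\beta_k}\,(W_k,T_kg)_{H_k},\qquad a=\sum_ka_k,\qquad\beta=\sum_k\beta_k .$$
Successive conditioning proves (i).

Let $\mathbb P_u$ be the law under which $W_k'=W_k-\sqrt{\beta_k}\,T_ku$ is conditionally standard Gaussian at every stage. The Gaussian change of measure formula gives, for every event $A$,
$$\mathbb E\big[e^{\langle a,u\rangle-\beta/2};A\big]=\mathbb E_u\Big[\exp\Big(-\frac12\sum_k\beta_k\big(1-|T_ku|^2\big)\Big);A\Big]. \tag{A.2}$$
We shall arrange that, under $\mathbb P_u$, the stages locate the interface of $u$ while the sum in (A.2) stays small.

**Step 3: the stages $k\ge k_0$.** Let $\tau_k=2^{-k}$. Choose negative powers of two $\ell_k,b_k$ and numbers $\beta_k$ such that
$$\ell_k\asymp k^{-1}\tau_k^{1/s},\qquad\beta_k=k^2\ell_k^{-m},\qquad b_k^{2s}\asymp\frac{\tau_k^2}{k^2\beta_k}.$$
For large $k$ we have $b_k\le\ell_k$ and $\beta_k\le b_k^{-m}$.

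Suppose that $\mathcal U$ and $\hat f_k\in\mathcal F$ have been selected. For $z\in Q$ put
$$\varphi_g(z)=\frac i2\int_{-\pi/2}^{\pi/2}g\big(z,\hat f_k(z)+\tau_kt\big)e^{it}\,dt .$$
If $k_0$ is large, the segments of integration lie in the boxes. For $g\in\mathcal G$,
$$|\varphi_g(z)|\le\sup_{\omega\in\mathbb R}\frac12\int_{-\pi/2}^{\pi/2}|\cos(t-\omega)|\,dt=1.$$
Let $H_k\subset L^2(Q;\mathbb C)$ consist of the functions which are affine on each dyadic subcube of relative side $b_k$. Let $T_kg$ be the orthogonal projection of $\varphi_g$ onto $H_k$. Then $|T_kg|\le1$. Changing variables, and noting that each box meets at most $2^d$ unit cubes, we obtain
$$\|a_k\|_\infty\le C\tau_k^{-1}\sqrt{\beta_k}\,\|W_k\|_\infty. \tag{A.3}$$

Let $Y_k$ be obtained by averaging $\beta_k^{-1/2}W_k$ over the subcubes of relative side $\ell_k$. Fix in advance a sequence which is uniformly dense in $\mathcal F$. Let $\hat f_{k+1}$ be its first element $f$ satisfying
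$$\|f-\hat f_k\|_\infty<\tau_k,\qquad\big\|e^{i(f-\hat f_k)/\tau_k}-Y_k\big\|_\infty<1/5. \tag{A.4}$$
If there is none, put $\hat f_{k+1}=\hat f_k$. Only countably many choices occur, so the construction is measurable.

Suppose that $u\in\mathcal U$ and $\|f^u-\hat f_k\|_\infty<\tau_k$. We claim that
$$\beta_k\big(1-|T_ku|^2\big)\le Ck^{-2}, \tag{A.5}$$
and that, with conditional $\mathbb P_u$-probability at least $1-Ck^{-2}$,
$$\|f^u-\hat f_{k+1}\|_\infty<\tau_{k+1},\qquad\|a_k\|_\infty\le k^C\tau_k^{-(1+m/(2s))^2}. \tag{A.6}$$

Put $\vartheta=(f^u-\hat f_k)/\tau_k$. Since $|\vartheta|<1$, direct integration gives $\varphi_u=e^{i\vartheta}$. By (A.1) and interpolation, $\|\vartheta\|_{C^s}\le C/\tau_k$ and $\|\nabla\vartheta\|_\infty\le C\tau_k^{-1/s}$. On a subcube of relative side $b_k$, the function $e^{i\vartheta}$ therefore differs from its first-order Taylor polynomial by at most
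$$C\big(b_k^s/\tau_k+b_k^2\tau_k^{-2/s}\big)\le Cb_k^s/\tau_k .$$
Hence $1-|T_ku|^2=\|\varphi_u-T_ku\|_{L^2(Q)}^2\le Cb_k^{2s}\tau_k^{-2}$, which is (A.5).

Under $\mathbb P_u$, the averages of $\beta_k^{-1/2}W_k'$ that enter $Y_k$ have variance at most $Ck^{-2}$. Apply Gaussian tail bounds to these averages and to the coefficients of $W_k'$ on each small subcube. Outside an event of probability at most $Cb_k^{-m}e^{-ck^2}\le Ck^{-2}$, all the averages have modulus below $1/10$, and $\|W_k'\|_\infty\le kb_k^{-m/2}$. Since $\|T_ku\|_\infty\le C$, we then have $\|W_k\|_\infty\le Ckb_k^{-m/2}$. Substitution in (A.3) gives the second part of (A.6).

The oscillation of $e^{i\vartheta}$ on a subcube of relative side $\ell_k$ is at most $C/k\le1/10$. Also, $T_ku$ and $\varphi_u$ have the same averages on these subcubes. So $f^u$ satisfies (A.4), and so does some element of the dense sequence. The function $\omega=(\hat f_{k+1}-f^u)/\tau_k$ then satisfies $|\omega|<2$ and $|e^{i\omega}-1|<2/5$. Hence $\|\omega\|_\infty\le2\arcsin(1/5)<1/2$, which completes (A.6).

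If $\mathcal U$ has no boxes, take $H_k=\mathbb R$ and $T_kg=\int_Dg$ instead. Then $|T_ku|=1$ for $u\in\mathcal U$, the bound on $a_k$ holds as before, and there is no graph to locate.

Now fix $k_0$ so large that $\sum_{k\ge k_0}Ck^{-2}\le\varepsilon$.

**Step 4: the stage $k=0$.** Choose $\delta_0>0$ so that every ball of radius $\delta_0$ in $\mathcal M_\Lambda$ lies in a member of the cover. The graphs are uniformly Lipschitz, so we may also require that $u,u'\in\mathcal U$ and $\|u-u'\|<\delta_0$ imply $\|f^u-f^{u'}\|_\infty<\tau_{k_0}$. Fix a finite $\delta_0/4$-net $\mathcal N\subset\mathcal M_\Lambda$.

Let $T_0=\Pi_b$, with $H_0$ its range in $L^2(D)$. Let $u_*$ maximize $\langle W_0,u'\rangle$ over $u'\in\mathcal N$, with ties broken in a fixed order. Select a member $\mathcal U$ containing the ball of radius $\delta_0$ about $u_*$, and put $\hat f_{k_0}=f^{u_*}$.

Under $\mathbb P_u$,
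$$\beta_0^{-1/2}\langle W_0,u'\rangle=1-\|u-u'\|+\langle\Pi_bu-u,u'\rangle+\beta_0^{-1/2}\langle W_0',u'\rangle .$$
The last term has variance at most $1/\beta_0$, whatever $b$ is. Choose $\beta_0$ so that, with probability at least $1-\varepsilon$, it is at most $\delta_0/8$ in modulus for all $u'\in\mathcal N$. Then choose $b$ so that
$$\sup_{u\in\mathcal M_\Lambda}\|u-\Pi_bu\|\le\min\{\delta_0/8,\ \varepsilon/\beta_0\}.$$
With probability at least $1-\varepsilon$ we obtain $\|u-u_*\|\le3\delta_0/4$, which starts the induction of Step 3. By (1.4), $\beta_0(1-|T_0u|^2)\le\varepsilon$. These choices do not depend on $h$. So for small $h$ we also have $\mathbb P_u(\|a_0\|_\infty>h^{-1})\le\varepsilon$, uniformly in $u$.

**Step 5: the sketch.** In the boxes, the strips $|x_d-\hat f_k(z)|<\tau_k$ have total volume at most $C\tau_k$. Let $k_h$ be the least $k$ with $C\tau_k\le h$. Define $w=0$ on the strips for $k=k_h$. At any other point of $D$ lying in a box, put $w=S(\hat f_{k_h}(z)-x_d)$, using the first box that contains the point. Put $w=u_*$ elsewhere.

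With $\mathbb P_u$-probability at least $1-3\varepsilon$, all the events of Steps 3 and 4 occur. In that case $u=w$ on $\{w\ne0\}$, and the sum in (A.2) is at most $2\varepsilon$. By the choice of $s$, for small $h$ we also have $\|a\|_\infty\le h^{-1-\gamma_1}$ on this event, and $\beta\le h^{-\gamma_1}$. Thus (A.2) gives (ii) with the lower bound $(1-3\varepsilon)e^{-\varepsilon}$. Since $\varepsilon$ is arbitrary, this suffices. $\square$

### Proof of Theorem 3.1

We return to the notation of Section 4.3.

**Step 1: the integral over $t$.** Let $I_r=[(1-\delta)r,(1+\delta)r]$. Only boundedly many $\chi_k$ are nonzero on $I_r$, and for these $h_k\asymp r$. By the choice of $\delta$, the function $p(t)=\lambda(t)(t-r)$ is increasing on $I_r$. Taylor's formula gives
$$\big|\log\phi(t)-\log\phi(r)-p(t)\big|\le Cr^\gamma p(t)^2\qquad(t\in I_r). \tag{A.7}$$
For $\xi\in\mathbb R$ define
$$\Theta_k(\xi)=\int_{I_r}\phi'(t)\chi_k(t)\mathbf 1\{p(t)<\xi\}\,dt .$$
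If $\{t\in I_r:p(t)<\xi\}$ is nonempty, its right endpoint $t_\xi$ satisfies $p(t_\xi)=\min\{\xi,\max_{I_r}p\}$, and $\Theta_k(\xi)\le\phi(t_\xi)$. Hence, for all $\xi$,
$$\Theta_k(\xi)\le\phi(r)\exp(\xi+Cr^\gamma\xi^2). \tag{A.8}$$

If $|\xi|\le2r^{-\gamma_2/2}$, then $t_\xi/r\to1$, and $\phi(t_\xi)\sim\phi(r)e^\xi$ by (A.7). For each fixed $q\in(0,1)$ we have $\phi(qt)/\phi(t)\to0$ as $t\to0$, so the integral is concentrated where $t/r\to1$. Therefore, uniformly in $k$ and in such $\xi$,
$$\Theta_k(\xi)=\phi(r)e^\xi\big(\chi_k(r)+o(1)\big). \tag{A.9}$$

**Step 2: concentration of $L$.** For $g\in\mathcal G$ define $\mathbb Q_g[\,\cdot\,]=\mathbb E_k[e^{\beta_k/2+L(g)}\,\cdot\,]$. By Proposition 4.1(i),
$$\mathbb Q_g\big[e^{qL(g)}\big]\le e^{q^2\beta_k/2}\qquad(q\in\mathbb R).$$
In particular $\mathbb Q_g$ has mass at most one. Averaging over a centred Gaussian $q$ of variance $h_k^{\gamma_1}/2$ gives $\mathbb Q_g[\exp(h_k^{\gamma_1}L(g)^2/4)]\le\sqrt2$. Since $\gamma_1<\gamma_2<\gamma$, it follows that, for $h_k\asymp r$ and uniformly in $g$,
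$$\mathbb Q_g\big[e^{Cr^\gamma L(g)^2};\ |L(g)|>r^{-\gamma_2/2}\big]=o(1). \tag{A.10}$$

**Step 3: the upper bound.** Let $u\in X$, and insert Lemma 4.2(a) in (4.5). The term $\phi(r)^2$ contributes $O(\phi(r)^2)$. It remains to treat the indicator of
$$\rho(g,g_t)<r+\eta_k,\qquad g=\Pi^{(k)}u. \tag{A.11}$$
By (1.3) and (4.3), this fails if $t\ge(1+\delta)r$. The range $t\le(1-\delta)r$ contributes at most
$$\int_0^{(1-\delta)r}\phi'(t)e^{Ct^{-\gamma_1}}dt=o(\phi(r)).$$

Suppose that $t\in I_r$ and (A.11) holds. By (1.3), (1.4) and (4.3),
$$\|u-w\|\le\|u-g\|+\|g-g_t\|+\|g_t-w\|\le3\rho(g,g_t)+2t\le Cr .$$
For small $r$ we have $n_k\ge\Lambda$, and so $\mathcal R_{n_k}(w)\ge\mathcal R_\Lambda(u)-C\Lambda r$. By (4.4), $p(t)<L(g)+\lambda(t)\eta_k\le L(g)+Cr$. The contribution of index $k$ is therefore at most
$$e^{-\mathcal R_\Lambda(u)+C\Lambda r}\,\mathbb Q_g\big[e^{-L(g)}\Theta_k(L(g)+Cr)\big]\le\phi(r)e^{-\mathcal R_\Lambda(u)}\big(\chi_k(r)+o(1)\big),$$
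by (A.8)–(A.10). Summing over $k$ proves (3.1).

**Step 4: the lower bound.** Let $u\in\mathcal M_\Lambda$, $h_k\asymp r$ and $n_k\ge\Lambda$. Let $A$ be the intersection of the event in Proposition 4.1(ii) with $\{|L(u)|\le r^{-\gamma_2/2}\}$. By that proposition and (A.10), $\mathbb Q_u(A)=1-o(1)$.

On $A$ we have $\|u-w\|\le h_k$, so $|L(w)|\le r^{-\gamma_2/2}+h_k^{-\gamma_1}$. Since $\gamma_2<2\gamma_1$, it follows that $A\subset\Omega_k$ for small $r$. Also $\mathcal R_{n_k}(w)\le\mathcal R(u)+n_kh_k$ on $A$, and (4.4) holds with equality for $g=u$. By Lemma 4.2(b) and (A.9), index $k$ contributes at least
$$(1-o(1))\,e^{-\mathcal R(u)}\,\mathbb Q_u\big[e^{-L(u)}\Theta_k(L(u)-Cr);A\big]=\phi(r)e^{-\mathcal R(u)}\big(\chi_k(r)+o(1)\big).$$
Summing over $k$ and using (3.1) proves (3.2). $\square$

### Proof of Theorem 3.2

We show that $F_\lambda$ is within a constant factor of its maximum at smooth interfaces, and remains so when they are slightly blurred. This limits the information that a nearby sample can carry about the position of the interface.

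**Step 1: smooth graphs are solutions.** Let $\mathcal B$ be the Banach space of $C^2$ functions on $[0,1]^m$ which vanish outside $[\frac18,\frac78]^m$. For $f\in\mathcal B$ put $u_f(z,x_d)=S(\frac12+f(z)-x_d)$.

Suppose $\|f\|_{C^2}\le\frac14$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$, and consider the calibration
$$\zeta=\chi(x_d)\frac{(-\nabla f,1)}{\sqrt{1+|\nabla f|^2}} .$$
It has zero normal component on $\partial D$. So $\langle\sigma\operatorname{div}\zeta,u\rangle\le\mathcal R(u)$ for all $u\in X$, with equality at $u_f$. Take $Ku=\langle\sigma\operatorname{div}\zeta+u_f,u\rangle$ and $y=Ku_f+1$. Then $\Phi(u)-\Phi(u_f)\ge-K(u-u_f)$, and hence
$$(\Phi+\mathcal R)(u)-(\Phi+\mathcal R)(u_f)\ge-\langle u_f,u-u_f\rangle=\|u-u_f\| .$$
Thus $u_f$ is the unique solution of (1.1), and so it is a MAP estimator. As $\Phi$ is bounded, there is $c_f>0$ with $\pi(B_r(u_f))\ge c_fM_r$ for all $r>0$.

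Put $F_\lambda^*=\lambda\int_0^\infty e^{-\lambda r}M_r\,dr$. Then $F_\lambda(u_f)\ge c_fF_\lambda^*$, and $F_\lambda\le F_\lambda^*$ on $\mathcal G$ by (1.5). The maps $f\mapsto F_\lambda(u_f)$ are continuous. By Baire's theorem there are $f_0$ with $\|f_0\|_{C^2}<\frac14$, and $\delta_1,c>0$, such that
$$F_\lambda(u_f)\ge cF_\lambda^*\qquad(\lambda>0,\ f\in\mathcal B,\ \|f-f_0\|_{C^2}\le\delta_1). \tag{A.12}$$

**Step 2: blurring.** Let $\lambda$ be large, and put
$$b=\lambda^{-2/(m+4)},\qquad\tau=\frac{\delta_1b^2}{2\log\lambda}.$$
Divide $Q_0=[\frac14,\frac34]^m$ into $n$ cubes $Q_1,\dots,Q_n$ of side $\ell$, where $\ell^{m+4}\asymp(\tau/\log\lambda)^2$. Let $\psi_i$ be a rescaled copy, supported in $Q_i$, of a fixed nonzero smooth bump with values in $[0,1]$. Put
$$f_\theta=f_0+\sum_i\theta_i\psi_i,\qquad\theta\in[-h,h]^n,$$
where $h$ is a small fixed multiple of $\ell^2$, chosen so that $\|f_\theta-f_0\|_{C^2}\le\delta_1/2$. Then
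$$h=\lambda^{-1/(1+\gamma_*)+o(1)},\qquad\tau^{-2}\log^2\lambda\asymp nh^{-2}. \tag{A.13}$$

Choose $\omega\in C_c^\infty(\mathbb R^m)$ with $\sum_{j\in\mathbb Z^m}\omega(\cdot-j)^2=1$. Let $V(z)=\sum_j\xi_j\,\omega(z/b-j)$, where the $\xi_j$ are independent standard Gaussians and the sum runs over the $O(b^{-m})$ terms whose support meets $Q_0$. Then $V\in\mathcal B$, and $V(z)$ is standard Gaussian for each $z\in Q_0$. With probability at least $\frac12$, $\|V\|_{C^2}\le b^{-2}\log\lambda$.

Define $g_\theta=\mathbb E\,u_{f_\theta+\tau V}\in\mathcal G$. For fixed $u\in X$, the function $\xi\mapsto\|u_{f_\theta+\tau V}-u\|$ has mean $\|g_\theta-u\|$ and Lipschitz constant at most $C\tau b^{m/2}$. A centred $A$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2A^2/2}$ [4, Theorem 5.5]. Since $\lambda^2\tau^2b^m\le1$, integration against $\pi$ and (A.12) give
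$$F_\lambda(g_\theta)\ge c\,\mathbb E F_\lambda(u_{f_\theta+\tau V})\ge c_1F_\lambda^*, \tag{A.14}$$
with $c_1>0$ independent of $\lambda$ and $\theta$.

**Step 3: Fisher information.** Let $U$ have law
$$P_\theta(du)=F_\lambda(g_\theta)^{-1}e^{-\lambda(1-\langle g_\theta,u\rangle)}\pi(du).$$
If $|p|\le1-|g_\theta|$, then $g_\theta\pm p\in\mathcal G$. By (A.14),
$$\mathbb E_\theta\,e^{\pm\lambda\langle p,U\rangle}=F_\lambda(g_\theta\pm p)/F_\lambda(g_\theta)\le1/c_1,$$
and hence
$$\mathbb E_\theta\big(\lambda\langle p,U\rangle\big)^2\le C. \tag{A.15}$$

For $z\in Q_0$ we have $g_\theta=\Psi\big((\frac12+f_\theta(z)-x_d)/\tau\big)$, where $\Psi(t)=\operatorname{erf}(t/\sqrt2)$. Elsewhere $g_\theta$ does not depend on $\theta$. The Mills ratio bound $\Psi'(t)\le(1+|t|)(1-|\Psi(t)|)$ and the decay of $\Psi'$ give, for large $\lambda$,
$$\Psi'\le(\log\lambda)(1-|\Psi|)+\lambda^{-1}.$$
For any signs $e_i$ we can therefore write
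$$\tau\sum_ie_i\,\partial_{\theta_i}g_\theta=(\log\lambda)\,p+p',\qquad|p|\le1-|g_\theta|,\quad|p'|\le\lambda^{-1}.$$
The Fisher information for $\theta_i$ is $\mathcal I_i(\theta)=\operatorname{Var}_\theta\big(\lambda\langle\partial_{\theta_i}g_\theta,U\rangle\big)$. Applying (A.15), averaging over the signs and using (A.13), we obtain
$$\sum_i\mathcal I_i(\theta)\le C\tau^{-2}\log^2\lambda\le Cnh^{-2}. \tag{A.16}$$

**Step 4: the distance to a sample.** Let $\Gamma_i(\theta_i)=\int_{Q_i\times(0,1)}g_\theta$. For large $\lambda$ we have $\Gamma_i'\ge\int_{Q_i}\psi_i\ge c/n$. Let $\hat\theta_i\in[-h,h]$ be the point at which $\Gamma_i$ is closest to $\int_{Q_i\times(0,1)}U$. Then
$$\|U-g_\theta\|\ge\frac cn\sum_i|\hat\theta_i-\theta_i|\ge\frac c{nh}\sum_i(\hat\theta_i-\theta_i)^2 .$$

Give the $\theta_i$ independent densities $h^{-1}\cos^2(\pi\theta_i/2h)$ on $[-h,h]$. These vanish at the endpoints and have Fisher information $Ch^{-2}$. The density of $P_\theta$ with respect to the prior is positive and smooth in $\theta$, with derivatives bounded uniformly in $u$. The van Trees inequality [9] therefore gives
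$$\mathbb E(\hat\theta_i-\theta_i)^2\ge\big(\mathbb E\,\mathcal I_i+Ch^{-2}\big)^{-1}.$$
By the Cauchy–Schwarz inequality and (A.16), the sum over $i$ is at least $cnh^2$. So some $\theta$ satisfies $\mathbb E_\theta\|U-g_\theta\|\ge c_2h$, with $c_2>0$ independent of $\lambda$.

For this $\theta$, Jensen's inequality and (A.14) yield
$$1=F_\lambda(g_\theta)\,\mathbb E_\theta\,e^{\lambda\|U-g_\theta\|}\ge c_1F_\lambda^*e^{c_2\lambda h}.$$
Since $F_\lambda^*\ge e^{-\lambda r}M_r$, we conclude that
$$M_r\le c_1^{-1}\exp(\lambda r-c_2\lambda h).$$
Take $\lambda=r^{-1-\gamma}$. Because $\gamma<\gamma_*$, (A.13) gives $h/r\to\infty$ as $r\to0$. Hence $M_r\le\exp(-r^{-\gamma})$ for all small $r$. $\square$
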